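# Optimality of the Greedy Approach in Problems of Maximum *k*-Coverage with *k* Fixed

Claude

*Autonomous unpublished manuscript*

**Abstract:** Suppose that $k$ subsets are to be chosen from an implicitly described family so as to cover the greatest weight, and that a single best subset can be approximated within a factor $\beta$. Hochbaum and Pathria showed that $k$ greedy stages achieve the ratio $\alpha_k(\beta)=1-(1-\beta/k)^k$. We show that, unless P = NP, this is the best ratio attainable in polynomial time for every fixed $k\ge2$ and every rational $\beta\in(0,1]$. Our main result concerns the case in which the subsets are the independent sets of a graph, and it assumes the Unique Games Conjecture. For each rational $\beta<1$ we give a hereditary class of graphs, each supplied with a decomposition, in which a maximum weight independent set can be $\beta$-approximated. On this class it is NP-hard to improve on $\alpha_k(\beta)$ whenever $k\ge 2$ has the form $2^m$ or $3\cdot2^m$. For all other $k$, the possible improvement is at most $\log_2(k+1)/k$. For general families we also show that the greedy approach uses an optimal number of subsets to achieve near-complete coverage and, when $\beta=1$, an asymptotically optimal number to achieve complete coverage.

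## INTRODUCTION

In many covering problems the admissible subsets are too numerous to list, and all that is available is a procedure for finding one good subset. Hochbaum and Pathria [15] studied this situation in the following form.

INSTANCE: A set $U$ with nonnegative weights $w$, an integer $k$, and a description of a family $\mathcal R\subseteq2^U$ that is closed under taking subsets.

OPTIMIZATION PROBLEM: Find $k$ members of $\mathcal R$ whose union has maximum weight, denoted $c(k)$.

Call a class of instances *$\beta$-solvable* if two tasks can be done in polynomial time: testing membership in $\mathcal R$, and finding, for any nonnegative weights, a member whose weight is at least $\beta$ times the maximum. The *pseudo-greedy* algorithm repeatedly applies the second procedure to the uncovered elements. By Lemma 2 of [15], after $t$ stages it has covered weight at least

$$\bigl(1-(1-\beta/k)^t\bigr)\,c(k).\tag{1}$$

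For $t=k$ the ratio is $\alpha_k(\beta)$. We ask whether any polynomial time algorithm can do better.

An example in [15] shows that the greedy algorithm can do as badly as $\alpha_k(1)$, but it says nothing about other algorithms. Feige [10] proved that $1-1/e$ is optimal for listed families, and Manurangsi [18] gave a parameterized version. Both results need $k$ to be unbounded, since a listed family can be searched exhaustively for fixed $k$, and both concern $\beta=1$. For a fixed number of players, $\alpha_k(1)$ is known to be a barrier in welfare maximization, both for communication [8] and for computation with submodular valuations [9]. These results do not provide a $\beta$-solvable covering problem.

We first show that (1) is optimal for every fixed $k\ge 2$, $\beta$ and $t$. The reduction adapts Feige's, with one subset encoding all the answers of one prover. The resulting families are artificial, so one may still hope to do better in the applications of [15].

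Our main subject is one of those applications, covering the vertices of a graph by $k$ independent sets. Here better algorithms do exist for particular classes. DeHaan and Friggstad [4] gave an approximation scheme for chordal graphs, and asked whether $1-1/e$ can be exceeded for perfect graphs. They also proved APX-hardness for perfect graphs with $k=2$, with a constant close to 1. To our knowledge, no lower bound matching $\alpha_k(\beta)$ was known for a $\beta$-solvable class of graphs and a fixed $k\ge2$. Assuming the Unique Games Conjecture (UGC) [16], we prove one for every rational $\beta<1$ and

$$k=2,3,4,6,8,12,16,24,\dots.$$

For these $k$, no method that relies only on a $\beta$-approximation for independent sets can improve on the pseudo-greedy algorithm. Our graphs are not perfect, so the question of [4] is unaffected.

Section 1 treats general families and Section 2 treats graphs. Section 3 considers the remaining values of $k$ and the use of more than $k$ subsets.

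Throughout, $\beta$ is rational and $[N]=\{1,\dots,N\}$. We write $\mu_p$ for the law of a random subset of $[N]$ that contains each element independently with probability $p$. We use Harris's inequality [13]: increasing functions of independent bits are nonnegatively correlated.

## 1. A LOWER BOUND FOR THE GENERAL PROBLEM

A *Label Cover* instance is a bipartite graph with a map $\pi_{vy}:\Sigma\to\Lambda$ on each edge $vy$. Left vertices $v$ receive labels from $\Sigma$ and right vertices $y$ receive labels from $\Lambda$. An edge is satisfied if its map sends the left label to the right label. The *value* is the largest fraction of edges that can be satisfied. For every $\delta>0$ there are fixed alphabets for which it is NP-hard to distinguish value 1 from value at most $\delta$ [1, 21].

Fix $r\ge k$. A *star* is a tuple $g=(y;v_1,\dots,v_r)$ in which each $v_j$ is a neighbor of $y$. In a random star, $y$ is the right end of a random edge and the $v_j$ are independent random neighbors of $y$. For a labeling $\sigma$ of the left vertices, put $\lambda_j(\sigma,g)=\pi_{v_jy}(\sigma(v_j))$.

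LEMMA 1: If the value is at most $\delta$, then $\Pr[\lambda_j(\sigma,g)=\lambda_{j'}(\sigma',g)]\le\delta$ for all $j\ne j'$ and all $\sigma,\sigma'$.

PROOF: Label the left side by $\sigma$. Label each $y$ by $\pi_{vy}(\sigma'(v))$ for a random neighbor $v$. The expected fraction of satisfied edges is the probability in question. □

Choose a rational $\gamma\in[\beta,1]$ and an integer $N$. Let $U$ consist of the triples $(g,x,Z)$, where $g$ is a star, $x\in[k]^\Lambda$, and $Z\subseteq[N]$ has $|Z|\ge\beta N$. The weight of a triple is its probability when $g$ is a random star, $x$ is uniform and $Z\sim\mu_\gamma$, all independently. Define

$$B(j,i,\sigma)=\{(g,x,Z)\in U: x(\lambda_j(\sigma,g))=i\},\qquad W_z=\{(g,x,Z)\in U:z\in Z\}.$$

A set $A$ belongs to $\mathcal R$ if, for some $i\in[k]$, one of the following holds:

(a) $A\subseteq B(i,i,\sigma)\cap W_z$ for some $\sigma$ and $z$;

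(b) for every $j\in[r]$ there is a labeling $\sigma_j$ with $A\subseteq B(j,i,\sigma_j)$.

LEMMA 2: These instances form a $\beta$-solvable class.

PROOF: Whether an element lies in $B(j,i,\sigma)$ depends on $\sigma$ only through $\sigma(v_j)$. Partition $U$ according to $v_j$. Containment in some $B(j,i,\sigma)$ can then be tested one part at a time. For any weights, $w(B(i,i,\sigma)\cap W_z)$ can be maximized over $\sigma$ in the same way. Return the best such set over all $i$ and $z$.

Every member of $\mathcal R$ lies in some $B(i,i,\sigma)$, and every element lies in at least $\beta N$ of the sets $W_z$. Averaging over $z$ gives the ratio $\beta$. □

LEMMA 3: If the value is 1, then $k$ members cover $U$. If the value is at most $\delta$, then any $t$ members cover weight at most

$$1-(1-\gamma/k)^t+t^2\delta+t(k^{-r}+r^2\delta).$$

PROOF: If $\sigma$ comes from a labeling that satisfies every edge, then $\lambda_j(\sigma,g)$ does not depend on $j$. The sets $B(i,i,\sigma)$, $i\in[k]$, then satisfy (b) and partition $U$.

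Now let the value be at most $\delta$, and consider a member of type (b). By Lemma 1, its $r$ labels $\lambda_j(\sigma_j,g)$ are distinct except with probability $r^2\delta$. Its weight is therefore at most $k^{-r}+r^2\delta$.

Let the members of type (a) have parameters $(i_l,\sigma_l,z_l)$, and write $\lambda^l=\lambda_{i_l}(\sigma_l,g)$. Except with probability $t^2\delta$, the star $g$ has the following property:

$$\lambda^l=\lambda^{l'}\ \text{ only if }\ i_l=i_{l'}.\tag{2}$$

Fix such a star. Each event "$x(\lambda^l)=i_l$ and $z_l\in Z$" has probability $\gamma/k$. By (2), these are increasing events in a common collection of independent bits. By Harris's inequality, none of them occurs with probability at least $(1-\gamma/k)^t$. □

THEOREM 1: Let $k\ge2$ and $\beta\in(0,1]$. There is a $\beta$-solvable class on which, for all fixed $T$ and $\epsilon>0$, it is NP-hard to distinguish the following cases:

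(i) $k$ members of $\mathcal R$ cover $U$;

(ii) for each $t\le T$, any $t$ members cover at most a fraction $1-(1-\beta/k)^t+\epsilon$ of the weight.

PROOF: If $\beta=1$, take $\gamma=N=1$. Otherwise take $\gamma$ slightly larger than $\beta$, and then $N$ so large that $w(U)$ is close to 1. Next take $r$ large and $\delta$ small. The instance has polynomial size, and Lemmas 2 and 3 apply. □

With $t=k$, this shows that no ratio above $\alpha_k(\beta)$ is attainable unless P = NP.

## 2. COVERING VERTICES WITH INDEPENDENT SETS

The family of Section 1 is a union of simpler families, and it cannot be described by forbidding pairs of elements. Auxiliary vertices are of no direct help in a graph, because they constrain only the solutions that choose to contain them.

We therefore use a different mechanism. It rests on Kleitman's theorem [17] that $t$ intersecting families cover at most a fraction $1-2^{-t}$ of all sets. Intersecting families under biased measures entered hardness of approximation with Dinur and Safra [6]. We first describe the class of graphs and then construct hard instances within it.

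### 2.1. A $\beta$-Solvable Class of Graphs

We build graphs $H$ recursively. Each has a distinguished vertex set, its *front*, and each vertex $v$ has a *credit* $\rho(v)\in[0,1]$. The starting graphs are the empty graph and a single vertex, which has credit 1 and is its own front.

A *composition* uses a graph $Q$, a set $M$ of marked vertices of $Q$, and a previously built graph $H_q$ with front $F_q$ for each $q\in V(Q)$. Take the disjoint union of the $H_q$, and add all edges between $F_q$ and $F_{q'}$ whenever $qq'\in E(Q)$. The new front is $\bigcup_{q\in M}F_q$. The credits in $H_q$ are multiplied by a factor $\rho_q$. Two kinds of $Q$ are allowed:

- $Q$ is complete, and $\rho_q=1$.
- Each $q$ has a label $S_q\subseteq[N]$, adjacent vertices have disjoint labels, and $\rho_q=\min\{1,2|S_q|/N\}$.

This is a form of split composition [3]. Let $\mathcal G_\beta$ consist of the induced subgraphs of such graphs in which every vertex has credit at least $\beta$. The construction is supplied as part of the input.

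The next lemma is Hochbaum's argument [14] for colored graphs, with a separate ratio for each vertex.

LEMMA 4: Given an allowed $Q$ and weights $h\ge0$, one can find in polynomial time an independent set $J$ such that $h(J)\ge\sum_{q\in J^*}\rho_qh_q$ for every independent set $J^*$.

PROOF: If $Q$ is complete, take a heaviest vertex. Otherwise maximize $\sum\rho_qh_qy_q$ subject to $0\le y\le1$ and $y_q+y_{q'}\le1$ on edges. An optimum with values in $\{0,\frac12,1\}$ can be found in polynomial time [20]. For each $z\in[N]$, the set

$$J_z=\{q:y_q=1\}\cup\{q:y_q=\tfrac12,\ z\in S_q\}$$

is independent. For uniform $z$ it contains $q$ with probability at least $\rho_qy_q$. Return the heaviest $J_z$. □

LEMMA 5: The class $\mathcal G_\beta$ is $\beta$-solvable.

PROOF: For each graph in the construction we compute two independent sets $I^1$ and $I^0$, where $I^0$ avoids the front. We maintain $w(I^1)\ge\sum_{v\in I}\rho(v)w(v)$ for every independent set $I$, and the same inequality for $I^0$ whenever $I$ avoids the front. This is immediate for the starting graphs.

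At a composition we may assume $w(I_q^1)\ge w(I_q^0)$, since otherwise $I_q^0$ can replace $I_q^1$. Apply Lemma 4 with $h_q=w(I_q^1)-w(I_q^0)$. Let $I^1$ be the union of $I_q^1$ for $q\in J$ and $I_q^0$ for $q\notin J$. This set is independent.

For any independent $I$, the set $J^*=\{q:I\cap F_q\neq\emptyset\}$ is independent in $Q$. Hence

$$w(I^1)\ge\sum_qw(I_q^0)+\sum_{q\in J^*}\rho_qh_q\ge\sum_{q\in J^*}\rho_qw(I_q^1)+\sum_{q\notin J^*}\rho_qw(I_q^0).$$

By induction this is at least $\sum_{v\in I}\rho(v)w(v)$. The set $I^0$ is obtained in the same way from $Q-M$.

For an induced subgraph, give the omitted vertices weight 0 and remove them from the output. □

### 2.2. The Hard Instances

We start from a theorem of Bansal and Khot [2]. Assuming the UGC, for every $\delta>0$ it is NP-hard to distinguish between two cases for an $n$-vertex graph $P$:

- YES: two disjoint independent sets $X,Y$ contain at least $(1-\delta)n$ vertices in total.
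- NO: every independent set has at most $\delta n$ vertices.

For each $x\in V(P)$ and $S\subseteq[N]$, create an *inner vertex* $(x,S)$ and a *port* $[x,S]$, both with label $S$. Two of these vertices, over $x$ and $x'$, are adjacent if $xx'\in E(P)$, their labels are disjoint, and they are not both ports. Mark the inner vertices. Call this graph $Q$, and let $Q^\circ$ be its subgraph on the inner vertices.

Let $\gamma\in(0,1]$ be rational and let $s$ be a power of 2. We define two sequences of weighted graphs.

- $D_1(\gamma)$ is a single vertex of weight 1. The graph $D_{2s}(\gamma)$ is the composition over $Q^\circ$ that places a copy of $D_s(1)$ at each $(x,S)$, with weights scaled by $\mu_{\gamma/2}(S)/n$. It has total weight 1, and its front is its whole vertex set.
- $E_0$ is empty. For fixed $s$ and $\gamma$, the graph $E_l$ is the composition over $Q$ that places a copy of $D_s(1)$, scaled by $\mu_{\gamma/2}(S)/n$, at each $(x,S)$, and a copy of $E_{l-1}$, scaled by $2^{-N}/n$, at each port. It has total weight $l$.

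We use $D_k(\gamma)$ when $k$ is a power of 2, and $E_L$ for a large constant $L$ when $k=3s$. For fixed parameters both have size polynomial in $n$.

Each vertex has an *address*, the sequence of vertices of $Q$ through which it was placed. Addresses have length at most $d$, where $d=\log_2k$ for $D_k(\gamma)$ and $d=L+\log_2s$ for $E_L$.

LEMMA 6: Let $H$ be $D_k(\gamma)$ with $k\ge2$, or $E_L$ with $k=3s$.

(a) If $\gamma>\beta$, the fraction of the weight on vertices of credit less than $\beta$ tends to 0 as $N\to\infty$, uniformly in $P$.

(b) In the YES case, $k$ independent sets cover at least a fraction $1-d\delta$ of the weight.

PROOF: Draw a vertex in proportion to its weight, and condition on the length of its address. The entries of the address are then independent, and each lies over a uniform vertex of $P$. One label has law $\mu_{\gamma/2}$, and the others have law $\mu_{1/2}$. The credit therefore tends to $\gamma$ in probability, which proves (a).

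For (b), keep the vertices whose addresses lie entirely over $X\cup Y$. They carry at least a fraction $1-d\delta$ of the weight. In $D_{2s}(\gamma)$, color the copies over $X$ inductively with one set of $s$ colors, and the copies over $Y$ with another.

For $E_l$, we show inductively that $3s$ colors suffice, with any prescribed set $C_0$ of $s$ colors absent from the front. Divide the other colors into sets $C_X,C_Y$ of size $s$. Use $C_X$ at the inner vertices over $X$, and $C_Y$ at those over $Y$. At a port over $X$, color the copy of $E_{l-1}$ so that its front avoids $C_Y$. At a port over $Y$, let the front avoid $C_X$. Every relevant edge of $Q$ joins $X$ to $Y$, and no two ports are adjacent, so the coloring is proper. □

We turn to the NO case. Let $I_1,\dots,I_t$, with $t\le T$, be independent sets in a composition over $Q$ or $Q^\circ$. Put $J_c=\{q:I_c\cap F_q\ne\emptyset\}$. For $x\in V(P)$, define

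$$\mathcal A_c=\{S\subseteq[N]:\ (x,S')\in J_c\text{ for some }S'\subseteq S\},\qquad j(S)=|\{c:S\in\mathcal A_c\}|.$$

The families $\mathcal A_c$ are increasing, and at most $j(S)$ of the sets $I_c$ meet the copy placed at $(x,S)$. Put $p_c=\mu_{1/2}(\mathcal A_c)$ and $\kappa=2T4^N\delta$.

LEMMA 7: In the NO case, all but a fraction $\kappa$ of the vertices $x$ are *regular*, in the following sense: every $p_c$ is at most $\frac12$, and at most $t-j([N]\setminus S)$ of the sets $I_c$ meet the front at any port $[x,S]$.

PROOF: Fix $c$ and disjoint sets $S,S'$. The vertices $x$ for which $J_c$ contains both $(x,S)$ and $(x,S')$ form an independent set of $P$. Indeed, an edge $xx'$ among them would make $(x,S)$ adjacent to $(x',S')$. The same holds with $[x,S']$ in place of $(x,S')$. These independent sets contain at most $\kappa n$ vertices in total.

For any other $x$, no $\mathcal A_c$ contains two complementary sets, so $p_c\le\frac12$. Moreover, $[x,S]\in J_c$ implies $[N]\setminus S\notin\mathcal A_c$. □

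We also need two known facts about increasing families. The first is a case of the convex ordering of sums of associated variables [5].

LEMMA 8: (a) For every convex $f$ on $\{0,\dots,t\}$,

$$\mathbb E_{S\sim\mu_p}f(j(S))\ge\mathbb Ef(\xi_1+\dots+\xi_t),$$

where the $\xi_c$ are independent bits with means $\mu_p(\mathcal A_c)$.

(b) If $p_c\le\frac12$, then $\mu_{\gamma/2}(\mathcal A_c)\le\gamma p_c$.

PROOF: For (a), replace the indicators of the $\mathcal A_c$ by the $\xi_c$, one at a time. Let $R$ be the sum of the other terms at one replacement. The expectation decreases by the covariance of the indicator with $f(R+1)-f(R)$. This is nonnegative by Harris's inequality.

For (b), every increasing family satisfies $\mu_{p^h}(\mathcal A)\le\mu_p(\mathcal A)^h$ for $h\ge1$ [12, Theorem 2.38]. With $p=\frac12$ and $h=\log_2(2/\gamma)$, this gives $\mu_{\gamma/2}(\mathcal A_c)\le p_c^h\le2^{1-h}p_c=\gamma p_c$. □

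The function $j\mapsto(1-1/s)^j$, with $0^0=1$, is convex. For regular $x$, Lemma 8 therefore gives

$$\mathbb E_{S\sim\mu_{\gamma/2}}(1-1/s)^{j(S)}\ge\prod_c(1-\gamma p_c/s).\tag{3}$$

### 2.3. Powers of Two

LEMMA 9: In the NO case, any $t\le T$ independent sets in $D_k(\gamma)$ leave uncovered a weight of at least $(1-\gamma/k)^t-\kappa\log_2k$. Here $k$ is a power of 2, and $\gamma=1$ if $k=1$.

PROOF: The case $k=1$ is immediate. Let $k=2s$. By induction, the uncovered fraction of the copy at $(x,S)$ is at least $(1-1/s)^{j(S)}-\kappa\log_2s$. For regular $x$, we have $p_c\le\frac12$, so (3) bounds the average over $S$ below by $(1-\gamma/k)^t-\kappa\log_2s$. The irregular vertices cost at most a further $\kappa$. □

### 2.4. Three Times a Power of Two

Let $k=3s$. In $E_L$, using a color at one level makes it unavailable in part of the next. A solution might therefore withhold colors where they are plentiful, in order to use them later. We show by a potential function that this does not pay. Put

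$$\theta=\gamma/s,\qquad \phi=(1-\gamma/k)^k,\qquad b_l=\tfrac13\bigl(1-(-\tfrac12)^l\bigr),$$

and for $u=0,\dots,k$ define

$$\Psi(u)=\sum_{l\ge0}\Bigl[(1-\theta b_{l+1})^u(1-\theta b_l)^{k-u}-\phi\Bigr].$$

The series converges because $b_l\to\frac13$ geometrically. Informally, $\Psi(u)$ is the excess weight left uncovered when $u$ colors are available at the front and none is ever withheld.

LEMMA 10: The function $\Psi$ is convex and nonincreasing. If $B$ is binomial with parameters $u$ and $\frac12$, then

$$(1-\theta/2)^u+\mathbb E\Psi(k-B)=\phi+\Psi(u).\tag{4}$$

PROOF: Each summand is an exponential in $u$ minus a constant, so $\Psi$ is convex.

Since $(b_l+b_{l+1})/2=b_{l+2}$, the expectation of summand $l$ of $\Psi(k-B)$ is summand $l+1$ of $\Psi(u)$. Summand 0 of $\Psi(u)$ is $(1-\theta/2)^u-\phi$. This proves (4).

By convexity, it remains to show $\Psi(k-1)\ge\Psi(k)$. Put $a=k-1\ge2$ and $\tau=\theta/(6-2\theta)$. Since $\theta\le1/s$, we have $\tau\le1/(2a)$. Using $b_{l+1}-b_l=\frac12(-\frac12)^l$, we obtain

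$$\Psi(k-1)-\Psi(k)=\frac\theta2\Bigl(1-\frac\theta3\Bigr)^{a}\sum_{l\ge0}\Bigl(-\frac12\Bigr)^lz_l,\qquad z_l=\Bigl(1-\tau\bigl(-\tfrac12\bigr)^l\Bigr)^{a}.$$

Now $z_0\ge(1-1/(2a))^a\ge\frac9{16}$, and $z_l\ge\frac78$ for even $l\ge2$. The even terms thus sum to at least $\frac9{16}+\frac13\cdot\frac78>0.85$.

Also $z_1\le e^{1/4}$, and $z_l\le e^{1/16}$ for odd $l\ge3$. The odd terms thus have total absolute value at most $\frac12e^{1/4}+\frac16e^{1/16}<0.82$. □

LEMMA 11: In the NO case, with $T\ge k$, suppose that at most $u$ of $k$ independent sets in $E_l$ meet its front. Then they leave uncovered a weight of at least

$$l\phi+\Psi(u)-\Psi(0)-l(l+\log_2s)\kappa.$$

PROOF: We use induction on $l$. The case $l=0$ holds because $\Psi(u)\le\Psi(0)$.

Fix a regular $x$. Apply Lemma 9 at the inner vertices over $x$, and Lemma 7 with the induction hypothesis at the ports over $x$. Complementation preserves $\mu_{1/2}$. Hence $n$ times the uncovered weight over $x$ is at least

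$$\mathbb E_{\mu_{\gamma/2}}(1-1/s)^{j(S)}+\mathbb E_{\mu_{1/2}}\Psi(k-j(S))+(l-1)\phi-\Psi(0)-e,$$

where $e=\bigl(\log_2s+(l-1)(l-1+\log_2s)\bigr)\kappa$.

By (3), Lemma 8(a) and the convexity of $\Psi$, the two expectations sum to at least

$$\prod_c(1-\theta p_c)+\mathbb E\Psi\Bigl(k-\sum_c\xi_c\Bigr),$$

where the $\xi_c$ are independent bits with means $p_c$. This expression is affine in each $p_c\in[0,\frac12]$, and at most $u$ of the $p_c$ are nonzero. Its minimum is therefore attained when $u'\le u$ of them equal $\frac12$ and the rest equal 0. By Lemma 10, its value there is $\phi+\Psi(u')\ge\phi+\Psi(u)$.

Finally, $l\phi+\Psi(u)-\Psi(0)\le l$, so the irregular vertices cost at most $l\kappa$. The total error is at most $e+l\kappa\le l(l+\log_2s)\kappa$. □

We can now prove the main result.

THEOREM 2: Assume the UGC. Let $\beta\in(0,1)$ and $\epsilon>0$, and let $k\ge2$ have the form $2^m$ or $3\cdot2^m$. For a graph in the $\beta$-solvable class $\mathcal G_\beta$ with total weight 1, it is NP-hard to distinguish the following cases:

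(i) $k$ independent sets cover weight at least $1-\epsilon$;

(ii) any $k$ independent sets cover weight at most $\alpha_k(\beta)+\epsilon$.

If $k=2^m$ and $T$ is fixed, (ii) can be strengthened to say that any $t\le T$ independent sets cover weight at most $1-(1-\beta/k)^t+\epsilon$.

PROOF: Take $T\ge k$, and choose the other constants in the following order.

1. Take $\gamma\in(\beta,1]$ close to $\beta$.
2. If $k=3s$, take $L$ so large that $(\Psi(0)-\Psi(k))/L$ is small.
3. Take $N$ so large that the fraction in Lemma 6(a) is small.
4. Take $\delta$ so small that $d\kappa$, and hence also $d\delta$, is small.

Construct $D_k(\gamma)$ or $E_L$. Delete the vertices of credit less than $\beta$, and rescale the total weight to 1. The result belongs to $\mathcal G_\beta$, and the deletion changes the covered fractions by an arbitrarily small amount.

The YES case gives (i) by Lemma 6(b). The NO case gives (ii) by Lemma 9, or by Lemma 11 with $l=L$ and $u=k$. □

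The table lists some of the resulting thresholds.

| $k$ | $\beta\to1$ | $\beta=1/2$ |
|---|---|---|
| 2 | .7500 | .4375 |
| 3 | .7037 | .4213 |
| 4 | .6836 | .4138 |
| 6 | .6651 | .4067 |
| 8 | .6564 | .4033 |

For $k=2$ the hard instances belong to a familiar class.

COROLLARY 1: Assume the UGC and P ≠ NP, and let $r>2$ be rational. For graphs given with a fractional coloring of total weight $r$, the best polynomial time ratio for the maximum weight induced bipartite subgraph is $1-(1-1/r)^2$.

PROOF: The rounding in Lemma 4, using a random class of the fractional coloring, has ratio $\beta=2/r$. The pseudo-greedy algorithm then achieves $\alpha_2(2/r)=1-(1-1/r)^2$.

In the hard instance for $k=2$, every remaining label has at least $N/r$ elements. The $N$ independent sets $\{(x,S):z\in S\}$, each with weight $r/N$, therefore form a fractional coloring. □

For a single independent set in an $r$-colored graph, the optimality of $2/r$ under the same assumptions is known [11]. Corollary 1 shows that the further loss incurred by the second greedy stage is also unavoidable when the coloring is fractional.

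## 3. ADDITIONAL ANALYSIS

### 3.1. Graphs with Other Values of $k$

Let $\nu(k)\le\log_2(k+1)$ be the number of ones in the binary expansion of $k$.

THEOREM 3: Assume the UGC. For every $k\ge2$, $\beta\in(0,1)$ and $\epsilon>0$, it is NP-hard to approximate $c(k)$ on $\mathcal G_\beta$ within $1-e^{-\beta}+\nu(k)/k+\epsilon$.

PROOF: Write $k=\sum k_i$ as a sum of distinct powers of 2. Compose the graphs $D_{k_i}(\gamma)$ over a complete graph, scaling the $i$th by $k_i/k$. Choose the constants and delete vertices as in Theorem 2. In the YES case, $k$ colors cover almost all the weight.

Each independent set lies in one part. Suppose that $t_i$ of the $k$ sets lie in part $i$. For $0\le y\le1$, the inequality $(1-y)e^y\ge1-y^2$ gives

$$(1-y)^t\ge e^{-yt}(1-ty^2)\ge e^{-yt}-y.$$

In the NO case, Lemma 9 thus bounds the covered fraction of part $i$ by $1-e^{-\gamma t_i/k_i}+1/k_i$, up to an arbitrarily small error. This bound is trivial when $k_i=1$. By concavity, the total is at most $1-e^{-\gamma}+\nu(k)/k$, up to the same error. □

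Since $\alpha_k(\beta)>1-e^{-\beta}$, the pseudo-greedy algorithm is within $\nu(k)/k$ of the best possible ratio on $\mathcal G_\beta$.

### 3.2. Near-Complete Coverage

Theorem 3 of [15] reaches weight $(1-\epsilon)c(k)$ with $\lceil\log_{1-\beta/k}\epsilon\rceil$ subsets. Not even one subset can be saved.

COROLLARY 2: Fix $k\ge2$, $\beta\in(0,1]$ and $\epsilon\in(0,1)$. Unless P = NP, no polynomial time algorithm for the class of Theorem 1 always reaches weight $(1-\epsilon)c(k)$ with fewer than $\lceil\log_{1-\beta/k}\epsilon\rceil$ subsets. Under the UGC, the same holds for $\mathcal G_\beta$ when $\beta<1$ and $k$ is a power of 2.

PROOF: Any smaller number $t$ satisfies $(1-\beta/k)^t>\epsilon$. Apply Theorem 1 or Theorem 2 with a sufficiently small error. □

### 3.3. Complete Coverage

If $k$ members cover $U$ and $\beta=1$, then (1), with unit weights, shows that the greedy algorithm covers $U$ with at most $1+\log_{k/(k-1)}|U|$ members. To show that this is asymptotically optimal for fixed $k$, we use two published results.

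- It is NP-hard to distinguish value 1 from value at most $(\log n)^{-3}$ for Label Cover instances whose size and alphabets are at most $n$ (Dinur and Steurer [7]).
- For fixed $k$, there is a set $\mathcal X\subseteq[k]^\Lambda$ of size $(k/(k-1))^t\,t^{O(\log t)}\log|\Lambda|$ with the following property. Given at most $t$ distinct coordinates and one forbidden value at each, some $x\in\mathcal X$ avoids all the forbidden values. The set can be constructed in time polynomial in this size bound and $|\Lambda|$ (Naor, Schulman and Srinivasan [19]).

THEOREM 4: For every $k\ge2$ and $\epsilon>0$ there is a 1-solvable class on which it is NP-hard to distinguish whether $k$ members cover $U$, or every cover has more than $(1-\epsilon)\log_{k/(k-1)}|U|$ members.

PROOF: Let $t=\lceil C\log_{k/(k-1)}n\rceil$ for a large constant $C$. Use the construction of Section 1 with $r=k$ and $\beta=\gamma=N=1$, and restrict $x$ to $\mathcal X$. The members of $\mathcal R$ are now exactly the subsets of the sets $B(i,i,\sigma)$. Lemma 2 and the first part of Lemma 3 are unchanged.

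We have $|U|\le n^{C+k+1+o(1)}$, so $t\ge(1-\epsilon)\log_{k/(k-1)}|U|$ when $C$ and $n$ are large.

Suppose the value is at most $(\log n)^{-3}$, and take any $t$ members. Since $t^2(\log n)^{-3}<1$, Lemma 1 provides a star $g$ satisfying (2). Some $x\in\mathcal X$ then has $x(\lambda^l)\ne i_l$ for every $l$, and the corresponding element is uncovered. □

## 4. SUMMARY

The guarantee $\alpha_k(\beta)$ of [15] combines two losses, one from approximating each stage and one from proceeding in stages. We have shown that for general families the combined loss is unavoidable for every fixed $k\ge2$, unless P = NP. Under the UGC it remains unavoidable for independent sets in graphs when $\beta<1$ and $k$ has the form $2^m$ or $3\cdot2^m$.

Three questions about graphs remain. The first is the exact threshold for the other values of $k$, beginning with $k=5$, where we have only Theorem 3. The second is whether $\alpha_k(1)$ is optimal for fixed $k$ on some class with an exact algorithm for independent sets; our $\beta$ can be arbitrarily close to 1, but not equal to it. The third is whether Theorem 2 can be proved without passing through Unique Games. We use the conjecture only through the theorem of Bansal and Khot.
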